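# What Forward Induction Reveals: Ordinal Outcomes and Cardinal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer knows the players' ordinal preferences in a finite dynamic game with perfect recall and no chance moves. She asks whether their behavior is strongly rationalizable for some profile of Bernoulli utility functions. For *outcomes*, we show that predictions expand with risk aversion at every order of reasoning, so Iterative Conditional B-Dominance answers her question exactly. For *strategies*, we prove a universality theorem. Let $W$ be a set of normalized utility functions on finitely many ranked prizes, given as a finite union of sets defined by strict polynomial inequalities with integer coefficients. There is a two-player perfect-information game without ties, whose outcomes include the prizes, in which Strong Rationalizability always selects one of two strategy profiles. The first profile is compatible with exactly those utilities of one player over the prizes that lie in $W$. Finally, for games given together with their strategic form, the observer's problem is solvable in polynomial time for outcomes and is complete for the existential theory of the reals for strategies.

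## 1. Introduction

### 1.1 Motivation & Results

A player who reasons by forward induction (Kohlberg and Mertens, 1986) treats an unexpected move as deliberate and draws conclusions from it. The standard non-equilibrium formalization is Strong Rationalizability (Pearce, 1984; Battigalli, 1997). It is defined from Bernoulli utilities, which an observer seldom knows. Guarino (2023, Section 4.3) therefore raises the following problem.

> *If only the players' rankings of outcomes are known, which behavior is strongly rationalizable for some profile of utility functions?*

For static games the answer is the iterated dominance procedure of Börgers (1993). Guarino defines a dynamic version, Iterative Conditional B-Dominance (ICBD), and shows that it equals Strong Rationalizability for one suitably chosen utility profile. Surviving ICBD is thus sufficient. To *reject* forward induction, however, the observer needs it to be necessary. This does not follow, because strong belief is not monotone: when fewer strategies of one player survive, more strategies of another may survive.

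We solve the problem for finite games with perfect recall and no chance moves. The solution depends on whether the observer sees outcomes or, as in an experiment with the strategy method, whole strategies.

For outcomes, ICBD is the right test. Theorem 1 shows that, at every order of reasoning, the set of strongly rationalizable outcomes expands with risk aversion, also when utilities are privately known. ICBD yields the largest such set. In particular, an observed outcome never bounds anyone's risk aversion from above.

Our main result, Theorem 2, shows that strategies can reveal any condition on risk attitudes that is expressible by strict integer polynomial inequalities. Fix such a set $W$ of utility functions on finitely many prizes. We build a game containing these prizes, along with auxiliary outcomes, in which forward induction always gives a unique prediction: Bob plays either *Go* or *Stop*. Observing Go reveals that Ann's utility over the prizes lies in $W$, and reveals nothing more about it. Proposition 1 shows that, up to boundary points, no strategy profile of any game can reveal a set of another kind.

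These games have two players, perfect information and no ties. This is the class in which risk attitudes are expected to be irrelevant (Guarino, 2023, Section 5), since backward induction is ordinal there and forward induction yields the same outcome (Battigalli, 1997). Nevertheless, ICBD can discard the only strongly rationalizable strategy of such a game (Corollary 2). Hence the equivalence in Guarino (2023, Proposition 6) fails if the utility profile is quantified existentially, as it is in the problem above.

Theorem 3 shows that a different dominance notion is unlikely to repair it. For games given together with their strategic form, the problem for strategies is complete for the existential theory of the reals, $\exists\mathbb R$. So no polynomial-time procedure solves it unless $\mathrm P=\mathrm{NP}=\exists\mathbb R$. The problem for outcomes is in $\mathrm P$.

### 1.2 Related Literature

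Weinstein (2016) and Battigalli et al. (2016) show that static rationalizability expands with risk or ambiguity aversion. Gafarov and Salcedo (2015) and Weinstein (2016) obtain Börgers dominance from sufficiently concave utilities. Theorem 1 extends these results on risk to the outcomes of dynamic games, and Theorem 2 shows that the monotonicity does not extend to strategies.

Outcome comparisons for Strong Rationalizability are known across orders of elimination (Chen and Micali, 2013; Perea, 2017, 2018) and across certain restrictions on beliefs (Catonini, 2020; Battigalli and Catonini, 2026). The technique behind Theorem 1 comes from this work. For commonly known utilities and the limit of the procedure, its monotonicity statement can be derived by combining Weinstein's result with that of Chen and Micali. Our Lemmas A.4 and A.5 adapt Perea's argument by "monotonicity on reachable histories" to sets of utility functions.

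Theorems 2 and 3 are modeled on the universality theorem of Mnëv (1988) and Shor (1991) for point configurations, from which we take the idea of simulating addition and multiplication. Datta (2003) proves a universality theorem for mixed Nash equilibria, and Schaefer, Cardinal and Miltzow (2024) survey $\exists\mathbb R$. Our delay device is the centipede of Rosenthal (1981), and Reny (1992) showed how forward induction can determine off-path choices in such trees. We know of no earlier description of what strongly rationalizable strategies reveal about risk attitudes.

### 1.3 Synopsis

Section 2 sets out the framework. Section 3 treats outcomes, Section 4 strategies, and Section 5 complexity. Section 6 discusses the scope of the results. Proofs are in Appendix A.

## 2. Game-Theoretical Framework

### 2.1 Dynamic Ordinal Games

A *game* is a finite extensive form with perfect recall and no chance moves, together with a complete and transitive ranking $\succsim_i$ of the set $Z$ of terminal histories (*outcomes*) for each player $i$. Simultaneous moves are allowed. The game has *observable actions* if all information sets are singletons. It has *no ties* if all rankings are strict.

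Strategies are reduced: $s_i\in S_i$ specifies actions only on the set $H_i(s_i)$ of information sets of $i$ that it allows. The outcome function is $\zeta:S\to Z$. For an information set $h$ of $i$, the profiles reaching $h$ form a product $S_i(h)\times S_{-i}(h)$.

A *restriction* is a nonempty product set $D\subseteq S$. We write $D_i(h):=D_i\cap S_i(h)$ and $D_{-i}(h):=D_{-i}\cap S_{-i}(h)$. The information sets reached by profiles in $D$ form the set $H(D)$.

Let $\mathcal U_i$ be the set of functions $u_i:Z\to\mathbb R$ representing $\succsim_i$, and let $\mathcal U:=\prod_i\mathcal U_i$. We call $u_i'$ *more risk averse* than $u_i$ if $u_i'=\varphi\circ u_i$ for a strictly increasing, weakly concave $\varphi$.

### 2.2 Strong Rationalizability

Given $u_i$, a strategy is *optimal at $h$* against a belief on $S_{-i}(h)$ if it maximizes expected utility over $S_i(h)$. We then say that the belief *justifies* it at $h$.

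A conditional probability system (CPS) $\mu$ assigns to each event $S_{-i}(h)$ a belief $\mu_h$ on that event, subject to the chain rule. A *sequential best reply* to $\mu$ is a strategy $s_i$ that is optimal against $\mu_h$ at every $h\in H_i(s_i)$.

A *chain* is a sequence $\mathcal D=(D^0,\dots,D^m)$ of restrictions with $S=D^0\supseteq\dots\supseteq D^m$. Let $\mathcal D_{-i}(h)$ be the last nonempty set among the $D^j_{-i}(h)$. A CPS *strongly believes* $\mathcal D$ if $\mu_h(\mathcal D_{-i}(h))=1$ for all $h$.

Let $V=\prod_iV_i$, with $\emptyset\ne V_i\subseteq\mathcal U_i$. Let $\mathbb B^V_i(\mathcal D)$ consist of the strategies that, for some $u_i\in V_i$, are sequential best replies to a CPS that strongly believes $\mathcal D$. Put $\mathbb B^V:=\prod_i\mathbb B^V_i$ and
$$R^0(V):=S,\qquad R^{k+1}(V):=\mathbb B^V\big(R^0(V),\dots,R^k(V)\big),\qquad R^\infty(V):=\bigcap_kR^k(V).$$

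For $V=\{u\}$ we write $R^k(u)$. This is Strong Rationalizability with correlated beliefs (Battigalli, 1997; Battigalli and Siniscalchi, 2002). A general $V$ describes players who know their own utility function and commonly know only that the profile lies in $V$.

### 2.3 Dominance Notions

Let $s_i\in A\subseteq S_i$ and $\emptyset\neq Q\subseteq S_{-i}$. The strategy $s_i$ is *B-dominated in $A\times Q$* if, on every nonempty subset of $Q$, it is weakly dominated by some pure strategy in $A$.

ICBD starts from $\mathbb U^0:=S$. It obtains $\mathbb U^{k+1}$ from $D=\mathbb U^k$ by deleting each $s_i$ that is B-dominated in $D_i(h)\times D_{-i}(h)$ for some $h\in H_i(s_i)$ with $D_{-i}(h)\neq\emptyset$. Its limit is $\mathbb U^\infty$.

We use three known facts.

- **(F1)** Given $u_i$, the strategy $s_i$ is a best reply within $A$ to some belief on $Q$ if and only if no mixture on $A$ strictly dominates it on $Q$ (Pearce, 1984, Lemma 3).
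- **(F2)** It is such a best reply for some $u_i\in\mathcal U_i$ if and only if it is not B-dominated in $A\times Q$ (Börgers, 1993).
- **(F3)** If B-dominance in the definition of ICBD is replaced by strict dominance by mixtures under $u$, then step $k$ yields $R^k(u)$ (Battigalli, 1997; Shimoji and Watson, 1998).

## 3. Revealed Outcomes

**Theorem 1.** *The following hold in every game, simultaneously for all $k\in\mathbb N\cup\{\infty\}$.*

1. *If, for each $i$ and each $u_i\in V_i$, some $u_i'\in V_i'$ is more risk averse than $u_i$, then $\zeta(R^k(V))\subseteq\zeta(R^k(V'))$.*
2. *There is $u^*\in\mathcal U$ such that $R^k(u)=\mathbb U^k$ whenever each $u_i$ is more risk averse than $u^*_i$. Moreover,*
$$\zeta(\mathbb U^k)=\bigcup_{u\in\mathcal U}\zeta(R^k(u))=\bigcup_V\zeta(R^k(V)).$$
3. *There is $u_*\in\mathcal U$ with $\zeta(R^k(u_*))=\bigcap_V\zeta(R^k(V))$. In particular, some outcome is strongly rationalizable for all risk attitudes.*

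The first sentence of part 2 is essentially Guarino (2023, Theorem 3). The displayed equality adds the converse, which allows an observer to reject a given order of reasoning. It extends to several observations with unknown rankings.

**Corollary 1.** *Consider finitely many extensive forms as in Section 2.1, with the same players and with outcomes labeled by a common finite set of prizes. One outcome is observed in each. Some profile of utility functions on prizes makes all observations strongly rationalizable if and only if some profile of rankings of prizes makes all of them ICBD outcomes.*

## 4. Revealed Strategies

### 4.1 Universality

Suppose that player $i$ ranks certain outcomes as $z_0\prec_i\dots\prec_iz_{n+1}$, with $n\ge1$. Her risk attitude over them is
$$\rho(u_i):=\left(\frac{u_i(z_k)-u_i(z_0)}{u_i(z_{n+1})-u_i(z_0)}\right)_{k=1}^n\in\Sigma_n:=\{x:0<x_1<\dots<x_n<1\}.$$
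A strategy profile $s$ *reveals* the set $\{\rho(u_i):u\in\mathcal U,\ s\in R^\infty(u)\}$.

A set $W\subseteq\Sigma_n$ is *strictly semialgebraic* if it is a finite union of sets, each defined by finitely many strict polynomial inequalities with integer coefficients.

**Theorem 2 (Universality).** *Let $W\subseteq\Sigma_n$ be strictly semialgebraic. There is a perfect-information game without ties between Ann ($a$) and Bob ($b$), with outcomes $z_0\prec_a\dots\prec_az_{n+1}$ and distinct strategy profiles $s^{\rm Go}$ and $s^{\rm Stop}$, such that:*

1. *for every $u\in\mathcal U$, the set $R^9(u)=R^\infty(u)$ is either $\{s^{\rm Go}\}$ or $\{s^{\rm Stop}\}$, and $u_a$ alone determines which;*
2. *the set of Ann's risk attitudes revealed by $s^{\rm Go}$ is exactly $W$.*

The class of sets in Theorem 2 is the largest possible, apart from boundary points.

**Proposition 1.** *In any game, every set $J\subseteq\Sigma_n$ revealed by a strategy profile satisfies $W\subseteq J\subseteq\overline W$ for some strictly semialgebraic $W$.*

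Taking $n=1$ and $W=(0,1/2)$ gives a strategy of Bob which reveals that Ann prefers a fair lottery between $z_0$ and $z_2$ to $z_1$. This has the following consequence.

**Corollary 2.** *There are a two-player perfect-information game without ties and a profile $u\in\mathcal U$ for which $R^\infty(u)$ and $\mathbb U^\infty$ are distinct singletons.*

### 4.2 Fuses, Tests & Races

The construction first converts inequalities in Ann's utility into the round at which an action is eliminated. It then lets Bob's choice depend on which of two actions is eliminated last.

All games in this subsection are played by Ann and Bob and have observable actions. When a game is assembled from parts, its rankings extend those of the parts, and its utilities are restricted to the parts as needed.

**Definition 1 (Fuse).** A *fuse* is a game in which a single player, the *mover*, is active at the root and has a distinguished action *in*. Her opponent strictly prefers every outcome following *in* to every other outcome. The *length* of the fuse at $u$ is the least $T$ such that no strategy of the mover in $R^T(u)$ chooses *in*.

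Let $F$ be a fuse with mover $j$ and opponent $i$. In the game $F^+$, player $i$ first chooses between *out*, which ends the game, and *in*, which leads to $F$. The new outcome is strictly the worst for $j$. Player $i$ ranks it strictly below the outcomes that follow $j$'s *in*, and strictly above the other outcomes of $F$.

**Lemma 1 (Delay).** *If $F$ has finite length $T$, then $F^+$ is a fuse of length $T+1$.*

Start from the game in which Ann chooses between *in*, with outcome $o_0$, and *out*, with outcome $o_1$. Ann prefers $o_1$ and Bob prefers $o_0$, so this fuse has length 1. Three applications of $+$ add outcomes $o_2,o_3,o_4$ and give a centipede $C$ of length 4 for every $u$. In $C$, Bob moves first. His *out* gives $o_4$, and his *in* followed by Ann's *out* gives $o_3$. The rankings are
$$o_4\prec_ao_2\prec_ao_3\prec_ao_0\prec_ao_1,\qquad o_3\prec_bo_4\prec_bo_1\prec_bo_2\prec_bo_0.$$

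A *test fuse* has one or more *modules*. Each module has one or more *tests*, and each test has at least two *entries*. Play is as follows.

1. Ann chooses *in*, which ends the game at the *safe* outcome, or chooses a module.
2. In a module, Bob *quits*, which ends the game, or chooses one of its tests.
3. In a test, Ann chooses an entry $e$, and a separate copy $C^e$ of $C$ is played.

From worst to best, the players rank the outcomes in these tiers:

- Ann: copies of $o_4$; the safe outcome; the other centipede outcomes; quit outcomes.
- Bob: copies of $o_3$ and $o_4$; quit outcomes; the other centipede outcomes; the safe outcome.

A test $\tau$ *passes* at $u_a$ if
$$\sum_{e\in\tau}\pi_e\ge1,\qquad\text{where}\quad\pi_e:=\frac{u_a(\text{safe})-u_a(o_4^e)}{u_a(o_3^e)-u_a(o_4^e)}.$$

**Lemma 2 (Test).** *A test fuse has length 5 if every module contains a test that passes. Otherwise it has length 2.*

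This is where risk enters a game without chance. If Bob does not quit, Ann infers that he plans *in* at some entry, but she cannot tell which. With two entries, one of them must have probability at least $1/2$ of being such an entry. If the two have nearly equal payoffs, Ann in effect compares the safe outcome with a fair lottery.

Now let $F_1,F_2$ be fuses with mover Bob, whose only root action other than *in* is a terminal *out*. Their *race* is the following game.

1. Ann chooses Out, which ends the game, or In.
2. After In, Bob chooses Stop, which ends the game, or Go.
3. After Go, Ann chooses which of $F_1,F_2$ is played.

Bob ranks Stop strictly below all outcomes of $F_1$ and strictly above all outcomes of $F_2$. Ann ranks Out strictly above Stop and the two initial *out* outcomes, and strictly below all other outcomes of the fuses. At step 2, Bob may also have extra terminal actions, whose outcomes he ranks strictly below all others. Ann's ranking of these is arbitrary.

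Put $s^{\rm Go}:=(\text{Out},(\text{Go},\textit{out},\textit{out}))$ and $s^{\rm Stop}:=(\text{Out},\text{Stop})$.

**Lemma 3 (Race).** *Let $F_1,F_2$ have finite lengths $T_1,T_2$ at $u$. In their race, $R^{T_1+3}(u)$ equals $\{s^{\rm Go}\}$ if $T_1>T_2$, and equals $\{s^{\rm Stop}\}$ if $T_1<T_2$.*

### 4.3 Arithmetic with Tests

**Definition 2 (Test System).** A *test system* consists of a finite linearly ordered set $L$ of labels, a label $c\in L$, and two lists $\mathcal T^+,\mathcal T^-$ of at least two tests each. Here a test is a list of two or three pairs $e=(e^-,e^+)$ of labels with $e^-<c<e^+$. Repetitions are allowed, and each occurrence is a separate entry. For a strictly increasing $v:L\to\mathbb R$, put
$$\pi_v(e):=\frac{v(c)-v(e^-)}{v(e^+)-v(e^-)},\qquad\sigma_v(\tau):=\sum_{e\in\tau}\pi_v(e).$$
We call $v$ a *solution* if $\sigma_v>1$ on $\mathcal T^+$ and $\sigma_v<1$ on $\mathcal T^-$.

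The order of the labels is fixed in advance, since it becomes part of Ann's ordinal ranking. This does not limit what tests can express.

**Lemma 4 (Arithmetic).** *Take finitely many inequalities $P<Q$ in positive variables $y_1,\dots,y_N$, whose sides are formulas built from the variables and $1$ by addition and multiplication. Let $0\le d\le N$. One can construct in polynomial time a test system, with labels $\lambda<c<x_1<\dots<x_d$ among others, such that the vectors*
$$\left(\frac{v(x_k)-v(c)}{v(c)-v(\lambda)}\right)_{k=1}^d$$
*given by its solutions are exactly the strictly increasing vectors $(y_1,\dots,y_d)$ that extend to a positive solution of the inequalities. For $d=0$, the test system is solvable if and only if the inequalities are.*

## 5. The Complexity of the Observer's Problem

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains $\mathrm{NP}$.

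In the next result, the input lists the tree, the rankings and the whole table of $\zeta:S\to Z$. The hardness therefore does not come from having exponentially many strategies.

**Theorem 3.** *For games presented in this way:*

1. *deciding whether a given outcome lies in $\zeta(R^\infty(u))$ for some $u\in\mathcal U$ is in $\mathrm P$;*
2. *deciding whether a given strategy profile lies in $R^\infty(u)$ for some $u\in\mathcal U$ is $\exists\mathbb R$-complete.*

*Hardness holds already for two-player games with observable actions, allowing ties and simultaneous moves, in which $R^9(u)$ is a singleton for every $u$.*

## 6. Discussion

### 6.1 On the Scope of Universality

Theorem 2 concerns the restriction of Ann's utility to the designated prizes. Observing Go implies $\rho(u_a)\in W$, and every point of $W$ is compatible with Go. However, $\rho(u_a)\in W$ does not force Go, since the utilities of the auxiliary outcomes also matter.

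Bob's choice lies off the path of play. This is unavoidable, because without ties the strongly rationalizable outcome of a perfect-information game is the backward induction outcome.

The theorem does not rely on the permissiveness of Strong Rationalizability. The prediction in our games is unique, so every nonempty refinement of it at the level of strategies has the same universality.

### 6.2 On Abstract Choice Theory

Guarino (2023, Section 7.3.2) proposes ICBD as the benchmark for a revealed preference theory of forward induction in the style of Sprumont (2000). Corollary 1 supports this proposal when the data are outcomes: expected utility and commonly known risk attitudes add no testable restriction. When the data are strategies, ICBD rejects too much, and by Theorem 3 any exact test must be as hard as solving polynomial inequalities. We do not provide axioms on joint choice functions for the case of outcomes.

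## Appendix A. Proofs

### A.1 Preliminaries

We use two standard consequences of perfect recall. Let $g,h\in H_i(s_i)$.

- **(PR1)** If $S_{-i}(g)\cap S_{-i}(h)\neq\emptyset$, then $g$ and $h$ lie on a common path, so one weakly precedes the other. If $g$ precedes $h$, then $S_{-i}(h)\subseteq S_{-i}(g)$.
- **(PR2)** Suppose that $p$ justifies $s_i$ at $g$, that $g$ precedes $h$, and that $p(S_{-i}(h))>0$. Then $p(\cdot\mid S_{-i}(h))$ justifies $s_i$ at $h$. Otherwise, changing $s_i$ from $h$ onward would be profitable at $g$.

**Lemma A.1.** *Let $\mathcal D$ be a chain, let $G\subseteq H_i(s_i)$, and let $p_g$ be a belief on $\mathcal D_{-i}(g)$ for each $g\in G$. There is a CPS $\mu$ that strongly believes $\mathcal D$ such that, for every $h\in G$, we have $\mu_h=p_g(\cdot\mid S_{-i}(h))$ for some $g\in G$ weakly preceding $h$.*

*Proof.* The *level* of $h$ is the largest $j$ with $D^j_{-i}(h)\ne\emptyset$. List measures in blocks $j=m,m-1,\dots,0$. Block $j$ contains the $p_g$ with $g$ of level $j$, predecessors first, and then the uniform measure on $D^j_{-i}$. Let $\mu_h$ be the conditional on $S_{-i}(h)$ of the first listed measure that gives this event positive probability. This is the usual lexicographic construction of a CPS.

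If $h$ has level $j$, that first measure lies in block $j$. So $\mu$ strongly believes $\mathcal D$. If also $h\in G$, it is some $p_g$ listed no later than $p_h$. By (PR1) and the order within the block, $g$ weakly precedes $h$. ∎

Together with (PR2), the lemma gives a local criterion:

**(L)** $s_i\in\mathbb B^V_i(\mathcal D)$ if and only if there is $u_i\in V_i$ under which, at each $h\in H_i(s_i)$, some belief on $\mathcal D_{-i}(h)$ justifies $s_i$.

For a single profile $u$, this yields the following recursion.

**(R)** $s_i\in R_i^{k+1}$ if and only if $s_i\in R_i^k$ and, at each $h\in H_i(s_i)$ with $R^k_{-i}(h)\neq\emptyset$, some belief on $R^k_{-i}(h)$ justifies $s_i$.

**Lemma A.2.** *Fix $u_i$ and a CPS $\nu$. Call an action at $h$ good if some strategy that is optimal at $h$ against $\nu_h$ chooses it. A strategy that uses only good actions is a sequential best reply.*

*Proof.* Use backward induction on $i$'s information sets. By the chain rule, the expected utility of $t_i$ at $h$ is a term depending only on the action $t_i(h)$, plus a weighted sum of its expected utilities at the information sets $h'$ of $i$ that come next after this action. The weights are $\nu_h(S_{-i}(h'))$. If $t_i$ is optimal at all these $h'$, it is best among strategies with the same action at $h$. If that action is good, $t_i$ is optimal at $h$. ∎

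In particular, $\mathbb B^V(\mathcal D)$ is nonempty. The sets $R^k(V)$ decrease, and they are constant once two consecutive terms agree. This happens within $\sum_i|S_i|$ steps, so it suffices to prove Theorem 1 for finite $k$.

**Lemma A.3** (Weinstein, 2016; Battigalli et al., 2016). *If $s_i$ is a best reply within $A$ to some belief on $Q$ under $u_i$, the same is true under every more risk averse $\varphi\circ u_i$.*

*Proof.* Otherwise, by (F1), a mixture strictly dominates $s_i$ under $\varphi\circ u_i$. By Jensen's inequality, it also does so under $u_i$. ∎

### A.2 Proofs of Section 3

Fix $V$ and write $\mathbb B$ for $\mathbb B^V$. Call a chain *slow* if $\mathbb B(D^0,\dots,D^j)\subseteq D^{j+1}$ for every $j<m$. Then $\mathbb B(\mathcal D)\subseteq D^m$, so appending $\mathbb B(\mathcal D)$ gives another slow chain.

Two strategies of $i$ *agree on* a set $G$ of information sets if they allow the same information sets of $i$ in $G$ and choose the same actions there. Write $D\subseteq_GE$ if, for every $i$, each strategy in $D_i$ agrees on $G$ with one in $E_i$. A profile that agrees on $H(E)$ with a profile in $E$ has the same outcome as that profile.

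**Lemma A.4.** *Let $\mathcal D,\mathcal E$ be slow chains with last terms $D,E$, and let $G=H(E)$. If $\mathbb B(\mathcal D)\subseteq_GE\subseteq_GD$, then $\mathbb B(\mathcal E)\subseteq_G\mathbb B(\mathcal D)$.*

*Proof.* Take $s_i\in\mathbb B_i(\mathcal E)\subseteq E_i$, with its utility function $u_i\in V_i$ and CPS $\mu$. The set $G_i:=G\cap H_i(s_i)$ is closed under taking predecessors among $i$'s information sets. Choose $f:E_{-i}\to D_{-i}$ that replaces each component by one agreeing with it on $G$. If $t_i$ agrees on $G$ with $t_i'\in E_i$, then
$$\zeta(t_i,f(s_{-i}))=\zeta(t_i',s_{-i})\quad\text{for all }s_{-i}\in E_{-i}.\tag{1}$$

Let $h\in G_i$. Taking $t_i=t_i'=s_i$ shows that $s_{-i}$ allows $h$ exactly when $f(s_{-i})$ does. The belief $\mu_h$ is concentrated on $E_{-i}(h)$, so its image $f_*\mu_h$ is a belief on $D_{-i}(h)$. Apply Lemma A.1 to these images to obtain a CPS $\nu$ that strongly believes $\mathcal D$. Conditioning on $S_{-i}(h)$ commutes with $f_*$. Hence the chain rule for $\mu$ gives $\nu_h=f_*\mu_h$ for all $h\in G_i$.

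We claim that $s_i(h)$ is good for $(u_i,\nu)$ at each $h\in G_i$. Assume this at all predecessors of $h$. Then some strategy $t_i$ that uses only good actions allows $h$. By Lemma A.2, $t_i\in\mathbb B_i(\mathcal D)$. So $t_i$ agrees on $G$ with some $t_i'\in E_i$, which also allows $h$. Writing $U$ for expected utility, (1) gives
$$U(t_i,\nu_h)=U(t_i',\mu_h)\le U(s_i,\mu_h)=U(s_i,\nu_h).$$
Since $t_i$ is optimal at $h$ against $\nu_h$, so is $s_i$. This proves the claim.

A strategy that follows $s_i$ on $G_i$ and uses good actions elsewhere lies in $\mathbb B_i(\mathcal D)$ and agrees with $s_i$ on $G$. ∎

**Lemma A.5.** *If $(D^0,\dots,D^k)$ is slow, then $\zeta(R^k(V))\subseteq\zeta(D^k)$.*

*Proof.* For $0\le m\le k$, let $X_m^0,X_m^1,\dots$ follow the given chain up to index $m$, and thereafter apply $\mathbb B$ to the chain built so far. Then $X_0^k=R^k(V)$ and $X_k^k=D^k$. It suffices to show $\zeta(X_m^k)\subseteq\zeta(X_{m+1}^k)$ for $m<k$.

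Interleave the two sequences by setting $Y_{2r}:=X_m^{m+r}$ and $Y_{2r+1}:=X_{m+1}^{m+r+1}$ for $r\ge0$. Each $Y_{n+2}$ results from applying $\mathbb B$ to a slow chain ending in $Y_n$. We claim that
$$Y_{n+2}\subseteq_{H(Y_{n+1})}Y_{n+1}\subseteq_{H(Y_{n+1})}Y_n.\tag{2}$$
For $n=0$, slowness gives ordinary inclusions.

Suppose that (2) holds for $n$. Then $\zeta(Y_{n+2})\subseteq\zeta(Y_{n+1})$, and so $H(Y_{n+2})\subseteq H(Y_{n+1})$. Lemma A.4 gives $Y_{n+3}\subseteq_{H(Y_{n+1})}Y_{n+2}$. Restricting to $H(Y_{n+2})$ yields (2) for $n+1$.

Thus $\zeta(Y_{2r})\subseteq\zeta(Y_{2r-1})$ for all $r\geq1$. Take $r=k-m$. ∎

**Proof of Theorem 1.** Suppose that $\mathbb B^V(\mathcal D)\subseteq\mathbb B^{V'}(\mathcal D)$ for all chains. Then the sequence $R^j(V')$ is slow for $V$, and Lemma A.5 gives $\zeta(R^k(V))\subseteq\zeta(R^k(V'))$. Under the hypothesis of part 1, this inclusion of operators follows from (L) and Lemma A.3.

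For the other parts, order $i$'s indifference classes from worst to best, and let $d_1,d_2,\dots>0$ be the successive utility increments. One function is more risk averse than another exactly when all its ratios $d_{j+1}/d_j$ are weakly smaller. Any finite subset of $\mathcal U_i$ therefore has an upper and a lower bound in this order.

Say that a triple $(s_i,A,Q)$ *holds* under $u_i$ if $s_i$ is a best reply within $A$ to some belief on $Q$. There are finitely many triples. By Lemma A.3, there is $u_i^*$ under which every triple holds that holds under some member of $\mathcal U_i$. Every more risk averse function has the same property. For such functions, (F1) and (F2) show that B-dominance coincides with strict dominance by mixtures. So $R^k(u)=\mathbb U^k$ by (F3). By (L), $\mathbb B^V\subseteq\mathbb B^{\{u^*\}}$ for every $V$, which proves part 2.

Similarly, there is $u_{*i}$ under which every triple fails that fails under some member of $\mathcal U_i$. Then $\mathbb B^{\{u_*\}}\subseteq\mathbb B^V$ for every $V$, which proves part 3. ∎

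**Proof of Corollary 1.** Given utilities, take the rankings they represent and apply Theorem 1(2). Given rankings, choose $u^*$ on prizes as in the preceding proof, using the finitely many triples from all the games. ∎

### A.3 Proofs of Section 4

We use (R) throughout. In two-player games with observable actions it has the following consequence.

**(H)** Suppose that $s_i\in R_i^{k+1}$, and that a history $x$ is allowed by $s_i$ and by some $s_j\in R_j^k$. Then some belief on the members of $R_j^k$ allowing $x$ makes $s_i$ optimal among the strategies allowing $x$.

To see this, follow $(s_i,s_j)$ from $x$ to the first history at which $i$ is active, and use the belief that (R) provides there. If there is no such history, use the point mass on $s_j$.

**Proof of Lemma 1.** The game $F^+$ is a fuse by construction. We claim that, for $k\le T$,
$$R_j^k(F^+)=R_j^k(F),\qquad R_i^k(F^+)=\{\textit{out}\}\cup R_i^k(F),\tag{3}$$
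where a strategy of $i$ in $F$ is understood to be preceded by *in*.

Assume (3) for some $k<T$. Inside $F$, the conditions in (R) are those of $F$ played alone. At the new root, *out* is justified by any strategy in $R_j^T(F)\subseteq R_j^k(F)$, since such a strategy does not choose *in*. Because $k<T$, we can apply (H) in $F$ after $j$'s *in* to any member of $R_i^{k+1}(F)$. The resulting belief justifies that member at the new root too, since all outcomes following $j$'s *in* beat *out*. This proves (3).

So $i$'s *in* survives round $T$. In round $T+1$ it is strictly dominated by *out*. ∎

**Proof of Lemma 2.** Let $A_e^k$ and $B_e^k$ be Ann's and Bob's surviving sets in $C^e$ played alone. By Lemma 1 and (3), Bob's initial *in* occurs in $B_e^k$ exactly for $k\le3$, and Ann's first *in* occurs in $A_e^k$ exactly for $k\le2$. Each player's initial *out* always survives.

We claim that, for $k\le4$, the sets $R^k$ of the test fuse are as follows.

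- **(a)** Apart possibly from *in*, Ann's strategies are those that choose a module, an entry $e$ in each of its tests, and a member of $A_e^k$ at each chosen entry.
- **(b)** Bob's set is a product over modules. In each module it consists of quitting and of the plans that choose a test and a member of $B_e^k$ at each of its entries. For $k\ge1$, such a plan must choose *in* at one entry at least.

The claim holds for $k=0$. Assume it for some $k\le3$. The surviving strategies that reach $C^e$ project onto $A_e^k$ and $B_e^k$. For Bob, this uses the fact that every test has a second entry. So the conditions inside $C^e$ are those of $C^e$ alone. We check the remaining histories for strategies whose components survive round $k+1$ in the centipedes.

*Ann's choice of module* is justified by the belief that Bob quits that module and no other.

*Ann's choice of entry $e$* is justified by the following belief. Bob chooses *out* at the other entries. At $e$ he chooses *in* and follows the belief that justifies her plan in $C^e$ after that move.

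*Bob's quitting* is justified if Ann chooses *out* in every centipede that she reaches. Quitting strictly dominates any plan with *out* at all entries of the chosen test.

*Bob's plans with* in *at some entry $e$* remain only if $k\le2$, so Ann's *in* occurs in $A_e^k$. Let Bob believe that Ann chooses $e$ in this test and then follows the belief given by (H) in $C^e$ after her *in*. Let him believe that she chooses *out* in the centipedes of all other tests. His plan is then optimal within its test, and beats both quitting and every other test.

This proves (a) and (b).

Now consider Ann's *in* at the root. By the product structure, it is justified against $R_b^k$ exactly when each module admits a belief under which her optimal payoff there is at most $u_a(\text{safe})$. She observes Bob's choice of test, and quit outcomes exceed the safe outcome. So this holds for a module exactly when it holds conditional on one of its tests.

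For $k=0$, she may believe that Bob chooses *out* at every entry. So *in* survives round 1.

Let $1\le k\le3$, and fix a test. Let $q_e$ be the conditional probability that Bob chooses *in* at entry $e$. By (b), $\sum_eq_e\ge1$. Choosing $e$ and then *out* gives Ann
$$q_eu_a(o_3^e)+(1-q_e)u_a(o_4^e).\tag{4}$$
If this never exceeds $u_a(\text{safe})$, then $q_e\le\pi_e$ for all $e$, and the test passes.

Conversely, suppose that the test passes. Draw one entry $e$ with probability $q_e=\pi_e/\sum_{e'}\pi_{e'}\le\pi_e$. Let Bob choose *out* at all other entries. At $e$, let him follow a belief on the *in* strategies of $B_e^k$ that justifies Ann's *out*. Such a belief exists because $\textit{out}\in A_e^{k+1}$. Her optimal payoff from each entry is then (4), which is at most $u_a(\text{safe})$.

Hence *in* is deleted in round 2 if some module has no passing test, and otherwise it survives round 4. By (b), every strategy in $R_b^4$ quits everywhere, so *in* does not survive round 5. ∎

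**Proof of Lemma 3.** Bob's extra actions are deleted in round 1 and are never better than his other actions. All the justifying beliefs below avoid them, and all the deletions outside the fuses below occur after round 1. We therefore omit them.

For $m=1,2$, put $Y_m^k:=R_b^k(F_m)$, which equals $\{\textit{out}\}$ for $k\ge T_m$. For $k\le T_m$, let $X_m^k$ consist of Ann's plans that choose In, then $F_m$, then a member of $R_a^k(F_m)$. For $k>T_m$, put $X_m^k:=\emptyset$. We claim that, for $k\le T_1+1$:

- $R_a^k=\{\text{Out}\}\cup X_1^k\cup X_2^k$;
- $R_b^k$ consists of $\{\text{Go}\}\times Y_1^k\times Y_2^k$, together with Stop exactly when $k\le T_2+1$.

Assume this for some $k\le T_1$. If $k\le T_m$, the conditions inside $F_m$ are those of $F_m$ alone. If $k>T_m$, Ann no longer reaches $F_m$, and Bob's component there remains *out*.

Bob's Go plans are justified at his first move by the belief that Ann chooses $F_1$ and then follows the belief justifying his component at its root. This is possible because $X_1^k\ne\emptyset$. Stop is justified exactly when $X_2^k\ne\emptyset$, that is, when $k\le T_2$.

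Ann's Out is justified by $(\text{Go},\textit{out},\textit{out})$. If $k<T_m$, a plan in $X_m^{k+1}$ is justified at her first two moves by the following belief: Bob chooses Go, chooses *out* in the other fuse, and in $F_m$ follows the belief given by (H) after his *in*. If $k\ge T_m$, Out strictly dominates every plan that chooses $F_m$. This proves the claim.

Take $k=T_1+1$. If $T_1>T_2$, only $s^{\rm Go}$ remains. If $T_1<T_2$, then $X_1^k=\emptyset\ne X_2^k$. Round $T_1+2$ then deletes all Go plans, and round $T_1+3$ leaves Ann with Out alone. ∎

**Proof of Lemma 4.** Associate with a pair $e$ the ratio of its gain to its loss,
$$w(e):=\frac{v(e^+)-v(c)}{v(c)-v(e^-)},\qquad\text{so that}\quad\pi_v(e)=\frac1{1+w(e)}.$$
The ratios of the pairs $(\lambda,x_k)$ range over all positive strictly increasing vectors. They represent $y_1,\dots,y_d$. We create further variables in two ways.

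*Free variables.* Add a new lowest label and a new highest label. Their ratio can be any positive number, whatever the earlier values of $v$, because the gain and the loss can both be made large. The remaining $y_k$ are represented in this way.

*Quadruples.* Add two new lowest labels, with losses $\ell_1<\ell_2$, and two new highest labels, with gains $g_1<g_2$. The ratios
$$(\alpha,\beta,\gamma,\delta):=(g_1/\ell_2,\ g_1/\ell_1,\ g_2/\ell_2,\ g_2/\ell_1)$$
satisfy $\alpha\delta=\beta\gamma$ and $\alpha<\min\{\beta,\gamma\}$. Every positive quadruple with these properties occurs, whatever the earlier values. To obtain it, take $g_1$ large and set $\ell_1=g_1/\beta$, $\ell_2=g_1/\alpha$ and $g_2=\gamma\ell_2$.

Call a relation among variables *expressible* if it holds exactly when some new free variables and quadruples can be given values that satisfy a fixed finite collection of test inequalities. Expressible relations are closed under conjunction, repetition of variables and existential quantification.

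*Step 1: comparisons.* We have $\frac1{1+x}+\frac1{1+y}>1$ exactly when $xy<1$, and likewise with both inequalities reversed. So $xy<1$ and $xy>1$ are expressible. Taking $y=x$ gives $x<1$ and $x>1$. Also, $x<y$ holds exactly when $xt<1<yt$ for some $t$.

*Step 2: products.* The relation $xy<x'y'$ holds exactly when there are two quadruples with
$$x<\beta,\quad y<\gamma,\quad\alpha<\alpha',\quad\delta<\delta',\quad\beta'<x',\quad\gamma'<y'.$$
These conditions give $xy<\beta\gamma=\alpha\delta<\alpha'\delta'=\beta'\gamma'<x'y'$.

Conversely, choose $\beta,\gamma$ slightly above $x,y$ and $\beta',\gamma'$ slightly below $x',y'$, so that $\beta\gamma<\beta'\gamma'$. Take $\alpha$ small and $\alpha'=t\alpha$, where $1<t<\beta'\gamma'/(\beta\gamma)$. The resulting $\delta,\delta'$ satisfy $\delta<\delta'$.

Now $xy<z$ holds exactly when $xy<zt$ for some $t<1$. The relation $xy>z$ is expressed by reversing these inequalities.

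*Step 3: sums.* The test with ratios $(t,t,t)$ expresses $t<2$ or $t>2$, depending on the list it is put in. The test with ratios $(p,p,q)$ likewise expresses $p<1+2/q$ or $p>1+2/q$. The relation $z<x+y$ holds exactly when there are $p,q,t$ with
$$z<px,\qquad p<1+2/q,\qquad t>2,\qquad tx<qy.$$
These conditions give $z<x+2x/q<x+y$. Conversely, take $q$ slightly above $2x/y$, then $t$ slightly above $2$ and $p$ slightly below $1+2/q$. Reversing every inequality expresses $z>x+y$.

*Step 4: formulas.* By induction on a formula $P$, both $P<z$ and $z<P$ are expressible. For example, $P_1+P_2<z$ holds exactly when $P_1<z_1$, $P_2<z_2$ and $z_1+z_2<z$ for some $z_1,z_2$. The other cases are the same, because addition and multiplication of positive numbers are continuous and strictly increasing. Finally, $P<Q$ holds exactly when $P<z<Q$ for some $z$.

Each operation uses a bounded number of labels and tests. Satisfiable tests on new free variables can be added so that both lists have at least two members. ∎

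**Proof of Theorem 2.** *The test system.* Consider positive numbers $y_0<\dots<y_{n+1}$ and the condition
$$\left(\frac{y_k-y_0}{y_{n+1}-y_0}\right)_{k=1}^n\in W.$$
After clearing the positive denominators, write it as a conjunction of clauses of the form $p_1>0\vee\dots\vee p_r>0$, with integer polynomials $p_j$. Such a clause holds exactly when $\sum_jt_jp_j>0$ for some positive $t_1,\dots,t_r$. Move negative terms to the other side and add $1$ to both sides.

Lemma 4 now gives a test system with labels $x_0<\dots<x_{n+1}$. The ratios in that lemma are a positive affine image of the values $v(x_k)$. So the normalized restrictions of the solutions to these labels form exactly $W$.

*The tree.* Let $F^{\rm pos}$ be the test fuse with one module for each test in $\mathcal T^+$, containing that test alone. Let $F^{\rm neg}$ have a single module containing all tests in $\mathcal T^-$. Take the race between
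$$F_1:=(F^{\rm pos})^+\qquad\text{and}\qquad F_2:=(F^{\rm neg})^{+++}.$$
Give Bob an extra action with outcome $z(x)$ for each label $x$, and put $z_k:=z(x_k)$. This game has perfect information.

*Bob's ranking.* Refine the tiers of each test fuse to a strict order that respects each centipede. Insert the outcomes added by $+$ as prescribed. Put all of $F_2$ below Stop and all of $F_1$ above it. Put Out at the top, and the outcomes $z(x)$ at the bottom in any strict order.

*Ann's ranking.* Each label $x$ has a *cluster* of outcomes, which contains $z(x)$. In a centipede $C^e$, assign $o_4^e$ to the cluster of $e^-$ and the other four outcomes to the cluster of $e^+$. Assign both safe outcomes to the cluster of $c$. Rank the clusters in the order of their labels.

- In a cluster with $x\ne c$, put the outcomes from $F^{\rm pos}$ above $z(x)$ and those from $F^{\rm neg}$ below it. Complete this to a strict order that respects each centipede.
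- In the cluster of $c$, put the safe outcome of $F^{\rm pos}$ below $z(c)$ and that of $F^{\rm neg}$ above it.

Put the quit outcomes above all clusters, in any strict order. Let $r$ be the outcome added to $F^{\rm pos}$, and let $r_1,r_2,r_3$ be those added successively to $F^{\rm neg}$. Below all clusters, put
$$\text{Stop}\prec_ar\prec_ar_3\prec_a\text{Out}\prec_ar_1\prec_ar_2.$$
Both rankings are strict and meet all the requirements of Section 4.2.

*The prediction.* By Lemmas 1 and 2,
$$T_1=\begin{cases}6&\text{if all tests in }\mathcal T^+\text{ pass},\\3&\text{otherwise},\end{cases}\qquad T_2=\begin{cases}8&\text{if some test in }\mathcal T^-\text{ passes},\\5&\text{otherwise}.\end{cases}$$
These lengths never coincide, and $T_1+3\le9$. Lemma 3 gives part 1. It also shows that $s^{\rm Go}$ is selected exactly when all tests in $\mathcal T^+$ pass and none in $\mathcal T^-$ does.

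*The revealed set.* Suppose that $u_a$ selects $s^{\rm Go}$, and put $v(x):=u_a(z(x))$. For $l<m<h$, the ratio $(m-l)/(h-l)$ is strictly increasing in $m$ and strictly decreasing in $l$ and $h$. The order within the clusters therefore gives $\pi_e<\pi_v(e)$ in $F^{\rm pos}$ and $\pi_e>\pi_v(e)$ in $F^{\rm neg}$. So $v$ solves the test system, and $\rho(u_a)\in W$.

Conversely, each point of $W$ comes from a solution $v$. Choose $u_a\in\mathcal U_a$ with $u_a(z(x))=v(x)$ and with each cluster in a small interval around $v(x)$. The inequalities of the test system are strict, so $u_a$ selects $s^{\rm Go}$ when the intervals are small enough. ∎

**Proof of Proposition 1.** By (R), $R^\infty(u)$ depends only on which of the finitely many triples $(s_j,A,Q)$ hold. By the Tarski–Seidenberg theorem, $J$ is therefore described by sign conditions on finitely many nonzero integer polynomials.

Take $u$ with $s\in R^\infty(u)$. Triples that fail under $u_i$ also fail near $u_i$, by (F1). Triples that hold continue to hold when risk aversion increases, by Lemma A.3. Hence every $u_i'$ near $u_i$ with strictly smaller increment ratios gives the same $R^\infty$.

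These functions form an open subset of $\mathcal U_i$ with $u_i$ in its closure. Since $\rho$ is continuous and open, $J$ lies in the closure of its interior. Let $W$ be the part of $J$ where none of the defining polynomials vanishes. It is strictly semialgebraic and dense in the interior of $J$. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $W=(0,1/2)$. Some $u$ selects $s^{\rm Go}$. Every sufficiently risk averse profile has $\rho(u_a)>1/2$ and so selects $s^{\rm Stop}$. By Theorem 1(2), $\mathbb U^\infty=\{s^{\rm Stop}\}$. ∎

### A.4 Proof of Section 5

**Proof of Theorem 3.** *Outcomes.* By Theorem 1, it suffices to compute ICBD, which takes at most $\sum_i|S_i|$ rounds. To test whether $s_i$ is B-dominated in $A\times Q$, look for $t_i\in A$ that weakly dominates it on $Q$. If there is one, delete from $Q$ the elements against which $t_i$ is strictly better, and repeat. No subset on which $s_i$ is undominated contains a deleted element. So $s_i$ is B-dominated exactly when the process empties $Q$. This takes polynomial time.

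*Membership in $\exists\mathbb R$.* Guess the sets $R^0,R^1,\dots$ up to the first repetition, and check that the last contains the given profile. Guess also an information set witnessing each deletion. By (R) and (F1), the guess is correct for some $u$ exactly when there exist utilities representing the rankings, beliefs justifying all survivals, and mixtures witnessing all deletions. This is an existential sentence of polynomial size over the reals. The class $\exists\mathbb R$ is closed under such nondeterministic polynomial-time reductions (ten Cate, Kolaitis and Othman, 2013).

*Hardness.* The following problem is $\exists\mathbb R$-hard (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given a nonzero sign for each triple of indices, decide whether there are points in the plane whose orientation determinants have these signs.

This is a system of strict quadratic inequalities with coefficients $\pm1$. By translation, all coordinates may be taken positive. Lemma 4 with $d=0$ reduces it to the solvability of a test system. Add a label $c'$ immediately above $c$.

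For each of the lists $\mathcal T^+$ and $\mathcal T^-$, form a square matrix of labels whose rows and columns are the entries of its tests. The cell in row $e$ and column $e'$ contains:

- $e^+$, if $e'=e$;
- $e^-$, if $e'$ is another entry of the same test;
- a filler $f$ otherwise, where $f=c'$ for $\mathcal T^+$ and $f=c$ for $\mathcal T^-$.

Call the matrix *feasible* at $v$ if there is a distribution $q$ on columns against which no row yields more than $v(c)$. Put $m_\tau:=\sum_{e\in\tau}q_e$. The condition for row $e\in\tau$ is
$$\big(v(e^+)-v(e^-)\big)\big(q_e-m_\tau\pi_v(e)\big)+(1-m_\tau)\big(v(f)-v(c)\big)\le0.\tag{5}$$

For $\mathcal T^-$, (5) says $q_e\le m_\tau\pi_v(e)$. Summing over a test of positive mass shows that feasibility requires $\sigma_v(\tau)\ge1$ for some $\tau$. Conversely, given such a test, put $q_e=\pi_v(e)/\sigma_v(\tau)$ on it and zero elsewhere.

For $\mathcal T^+$, (5) forces $m_\tau>0$ for every test. There are at least two tests, so also $m_\tau<1$. Hence $q_e<m_\tau\pi_v(e)$, which gives $\sigma_v(\tau)>1$ for all $\tau$. Conversely, suppose that all these sums exceed 1. Take equal masses $m_\tau$ and $q_e=m_\tau\pi_v(e)/\sigma_v(\tau)$. Then (5) holds once $v(c')$ is close enough to $v(c)$.

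So the test system is solvable exactly when some strictly increasing $v$ makes the first matrix feasible and the second infeasible.

We turn each matrix into a fuse in which Ann has three initial actions.

- *In* ends the game at an outcome with label $c$. This is Bob's strictly best outcome in the fuse.
- *Matrix* leads to a simultaneous choice of a row by Ann and a column by Bob. Bob is indifferent among all cells.
- *Timer* leads to a copy of $C$. Ann now ranks $o_4$ above all labels, and the other four outcomes below all labels in their original order.

Ann ranks labeled outcomes by their labels and is indifferent between outcomes with the same label.

Moving $o_4$ in her ranking does not affect elimination inside $C$, since she moves there only after Bob's *in*. Her Timer plans are always justified at the root by Bob's *out*, and all of Bob's columns are always justified. By induction, $R_b^k$ is the product of the set of all columns and Bob's surviving set in $C$.

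For $k\le3$, Ann can combine any belief on columns with Bob's *in* in the timer. So her *in* is justified against $R_b^k$ exactly when the matrix is feasible. Against $R_b^4$, Timer strictly dominates it. The fuse therefore has length 5 if the matrix is feasible, and length 1 otherwise.

Apply $+$ once to the fuse for $\mathcal T^+$ and three times to the fuse for $\mathcal T^-$. Form their race, with the added outcomes ranked as in the proof of Theorem 2 and placed at the bottom of Ann's ranking. Then $T_1\in\{2,6\}$ and $T_2\in\{4,8\}$. By Lemma 3, $R^9(u)$ is always a singleton. It equals $\{s^{\rm Go}\}$ exactly when the first matrix is feasible and the second is not.

Every $u_a\in\mathcal U_a$ gives increasing values to the labels that occur in the game, and these extend to all labels. Conversely, every strictly increasing $v$ gives rise to some $u_a\in\mathcal U_a$. So $s^{\rm Go}$ is strongly rationalizable for some $u$ exactly when the test system is solvable.

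The game has a bounded number of nonterminal histories, each with polynomially many actions. Its strategic form can therefore be written down in polynomial time. ∎
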